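# The Price of Ordering Paths in Explicit Generalized Binomial Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When collision checks are expensive, a motion planner usually ranks its candidate paths and checks them lazily, best first. If any feasible path will do, the ranking is a free design parameter, and one might hope that a ranking tuned to the prior makes the planner near-optimal. We determine how much the *best* ranking loses against the optimal adaptive policy when edges are valid independently. If each edge lies on at most $\eta$ paths, the worst-case loss is a factor of exactly $\eta$, and a ranking computed by sorting attains it. On graphs with $n$ edges the worst-case loss is $\Theta(n/\log n)$. Behind this bound is an exponential separation: with unit costs, uniform priors and polynomially many paths, a feasible path can be found with $O(log\, n)$ expected evaluations, while every ranking, with every edge selector, needs $\Omega(n)$. A polynomial loss remains on series-parallel graphs in which all paths are candidates. The lower bounds apply to every planner whose answer is unaffected by new obstacles that miss the returned path.

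## 1 Introduction

This paper concerns motion planning problems in which collision checking dominates the running time. Choudhury, Javdani, Srinivasa and Scherer [6] model them as *feasible path identification*. The planner has a library of paths in a graph and knows the probability that each edge is free. It must verify one path at minimum expected cost.

The usual approach is lazy [3, 7]: rank the paths, and always work on the first one not yet ruled out. Choudhury et al. argue that checking paths in sequence overlooks the edges they share, and they propose BiSECt, which reasons about all paths at once. Yet their most successful variant concentrates on one path at a time, and their factor-4 theorem uses the best fixed sequence of paths as its benchmark. A lazy planner also has its own ways to exploit shared edges. Its ranking can be optimized offline, and its edge selector can use everything observed so far.

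This raises the question of the *price of ordering*: with the best ranking and the best selector, how far from optimal can such a planner be?

Our main observation is that a ranking selects a path because its competitors have *failed*. An adaptive policy can also select a path because edges around it have *succeeded*, so that detours are available if part of it is blocked. Harris's correlation inequality shows that no ranking can imitate this. The surroundings of the first valid path are no better than a fresh sample from the prior. We construct instances in which paths with unusually good surroundings are easy to find, and all other valid paths are hard to find.

Our contributions are as follows.

1. We prove that the worst-case price of ordering on $n$ edges is $\Theta(n/\log n)$. The lower bound separates $O(\log n)$ evaluations from $\Omega(n)$ (Theorems 2 and 4).
2. We prove that the worst-case price is exactly $\eta$ when each edge lies on at most $\eta$ paths. The upper bound is an efficient $\eta$-approximation for arbitrary costs and priors (Theorems 1 and 3).
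3. We show that the price can be $n^{1/12}$ when the library contains all paths of a series-parallel graph. On these graphs no choice of edge lengths makes lazy shortest path search near-optimal for feasibility (Theorem 5).

## 2 Problem Formulation

### 2.1 Feasible Path Identification

Let $G=(V,E)$ be a graph with $n$ edges, with parallel edges allowed. Let $\Xi$ be a library of $m\ge1$ paths between distinct start and goal vertices. We treat each path as a set of edges. The *overlap* $\eta$ is the largest number of library paths containing one edge.

In a random *world* $x\in\{0,1\}^E$, each edge $e$ is independently *valid* ($x_e=1$) with probability $\theta_e\in(0,1)$ and otherwise *blocked*. A set $S$ of edges is valid if all its edges are, which has probability $P(S)=\prod_{e\in S}\theta_e$. The world is *feasible* if some library path is valid. We denote this event by $F$.

Evaluating $e$ reveals $x_e$ at cost $c(e)>0$. A path is *live* if none of its edges has been found blocked, and *verified* if all have been found valid. A *policy* $\pi$ is a decision tree that evaluates edges and ends either by returning a verified path $\xi_\pi$ or, when no path is live, by reporting failure. Its expected cost is $c(\pi)$. We write $\pi^*$ for an optimal policy and $\mathrm{OPT}=c(\pi^*)$. Any function of $\xi_\pi$ is taken to be $0$ in infeasible worlds.

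### 2.2 Lazy, Ordered and Stable Policies

We consider three classes of policies.

- A policy is **lazy** if, for some fixed total order on $\Xi$, it evaluates only edges of the first live path and returns that path once it is verified. The choice of edge within the path is unrestricted.
- A policy is **ordered** if, for some fixed total order on $\Xi$, it returns the first valid path in every feasible world. It may evaluate any edges.
- A policy is **stable** if, whenever it returns $\xi$ in world $x$, it also returns $\xi$ in every world $x'\le x$ in which $\xi$ is valid.

Lazy policies are ordered. Ordered policies are stable, because blocking edges creates no new valid path. LazySP [7] is lazy for any edge lengths, any fixed tie-breaking rule and any selector.

The **price of ordering** of an instance is the minimum of $c(\pi)/\mathrm{OPT}$ over ordered policies $\pi$. The order may depend on the whole instance, and computation is free. We prove our lower bounds for all stable policies. By averaging, they also hold when the order is drawn at random.

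## 3 Related Work

Lazy PRM [3] and LazySP [7] postpone the evaluation of an edge until it lies on the current shortest path. Haghtalab et al. [10] show that LazySP is asymptotically optimal in the worst case over graphs, although it need not be exactly optimal on a given graph. Their competitors must also return the shortest valid path, so they compare lazy policies with ordered ones. We compare the best ordered policy with policies that may return any valid path. The factor-4 theorem of [6], which rests on work of Dor [8], bounds a greedy sequence of paths against the best sequence. It does not say how good the best sequence is.

Feasible path identification is also the problem of stochastically evaluating a monotone DNF formula; see [16] for a recent survey. For disjoint paths, sorting by expected cost over success probability is optimal [4]. Theorem 1 extends the analysis of that rule to overlapping paths, by an amortization familiar from the theory of index policies [15, 17]. For general libraries, BiSECt has the guarantee $2m\log(1/p^h_{\min})+1$, where $p^h_{\min}\le2^{-n}$ is the least probability of a world [6]. Allen et al. [1] obtain $\max\{2m,\frac2q(1+\ln m)\}$, where $q=\min_e\min\{\theta_e,1-\theta_e\}$, against the stronger benchmark of expected certificate cost. Since $\eta\le m$, Theorem 1 gives a smaller approximation factor than either on every instance.

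The closest lower bounds concern fixed orders of *edges*. Greiner et al. [9] show that such orders can be far from optimal on and-or trees, even if irrelevant tests are skipped. Hellerstein et al. [12] prove an $\Omega(n/\log n)$ gap between non-adaptive and adaptive strategies for a non-monotone DNF formula, and polynomial gaps for monotone ones. A non-adaptive strategy is a special ordered policy: rank each path by the position of its last-tested edge. Those gaps do not imply ours, because the efficient strategies in [12] can themselves be carried out term by term in a fixed order. To our knowledge, the price of ordering has not been studied. Our constructions resemble the picture of the binary perceptron in [2], where algorithms find rare dense clusters of solutions although typical solutions are isolated.

## 4 Path Orders with Guarantees

### 4.1 A building block: One path in isolation

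Suppose we evaluate a set $S$ in the order $e_1,\dots,e_l$ and stop at the first blocked edge. The expected cost is $\sum_i c(e_i)\prod_{j<i}\theta_{e_j}$. Its minimum over orders, $C(S)$, is attained by sorting in increasing order of $c(e)/(1-\theta_e)$ [5]. Define the *cost per success*

$$\rho(S)=\frac{C(S)}{P(S)}=\min_{e_1,\dots,e_l}\ \sum_{i=1}^{l}\frac{c(e_i)}{\prod_{j\ge i}\theta_{e_j}},\qquad \rho(\emptyset)=0. \tag{1}$$

**Lemma 1.** *(a) If $S'\subseteq S$, then $\rho(S')\le\rho(S)$.*

*(b) Fix a policy and condition on the outcomes of all edges outside $S$. The expected cost spent on edges of $S$ is at least $\rho(S)$ times the probability that the policy finds every edge of $S$ valid.*

*Proof.* See Appendix A.

### 4.2 The RatioOrder algorithm

Algorithm 1 ranks the paths as if they were disjoint. It needs only sorting, and it is lazy.

> **Algorithm 1: RatioOrder**
> 1. Sort $\Xi$ by increasing $\rho(\xi)$.
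> 2. Take the first live path. If there is none, report failure.
> 3. Evaluate its unevaluated edges by increasing $c(e)/(1-\theta_e)$. If one is blocked, go to step 2.
> 4. Return the path.

**Theorem 1.** *For all costs and priors, RatioOrder has expected cost at most $\eta\cdot\mathrm{OPT}$.*

*Proof.* See Appendix B.

### 4.3 A bound that does not depend on overlap

The overlap can be exponential in $n$. Evaluating edges in increasing order of cost shows that the price of ordering is always at most $n$ [14]. A better order saves a logarithmic factor.

**Theorem 2.** *For all libraries, costs and priors, the price of ordering is $O(n/\log n)$. With unit costs and $n\ge4$, some lazy policy has expected cost at most $(n/\log_2n)\cdot\mathrm{OPT}$.*

*Proof.* See Appendix C.

This is an existence statement, since the policies in the proof refer to $\pi^*$.

## 5 Instances on Which Every Order Fails

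We present three families of unit-cost instances. Each contains edges, called *scouts*, whose outcomes indicate where further evaluations are likely to pay off. For each family we give the motivation, construction and analysis.

### 5.1 Preliminaries: What a stable policy returns

For each path $\xi$, let $f_\xi$ be a real function on the worlds in which $\xi$ is valid. It measures how unfavourable the surroundings of $\xi$ are. Call it *decreasing* if $x'\le x$ implies $f_\xi(x')\ge f_\xi(x)$.

**Lemma 2.** *If every $f_\xi$ is decreasing, then every stable policy $\pi$ satisfies*

$$\mathbb E\big[f_{\xi_\pi}(x)\big]\ \ge\ \Pr(F)\cdot\min_{\xi\in\Xi}\ \mathbb E\big[f_\xi(x)\mid \xi\text{ is valid}\big].$$

*Proof.* See Appendix D.

The right-hand side involves neither the order nor the policy, so one calculation handles all of them.

### 5.2 Instance 1: Fans

**Motivation.** A long stem with $\eta$ exits is worth checking when all the exits are open. A stable policy usually ends up with a stem that has only one open exit.

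**Construction.** Fix $\delta\in(0,1)$ and positive integers $L$ and $M$. A *chain* is a path of $L$ edges, each with prior $\theta=\delta^{1/L}$. A *fan* is a chain (the stem) followed by $\eta$ parallel branches. Each branch is a scout of prior $\delta$ followed by a chain. Place $M$ fans in parallel between start and goal. The library consists of all start–goal paths, so its overlap is $\eta$.

**Analysis.** These instances match Theorem 1, including the constant.

**Theorem 3.** *For every integer $\eta\ge1$ and every $\gamma>0$, there is a fan instance on which every stable policy has expected cost at least $(\eta-\gamma)\cdot\mathrm{OPT}$.*

*Proof.* See Appendix E.

### 5.3 Instance 2: Corridors

**Motivation.** Fans are disjoint, so finding a favourable one takes a long scan. We now let many groups of paths share a small pool of scouts. A favourable group can then be assembled quickly. The remaining edges are spread out so that few evaluations reveal much about only a few groups.

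**Construction.** Let $t$ be a large integer and $N=\lceil\exp(t/60)\rceil$. Every edge has prior $1/2$. The graph has $20t$ layers in series, from start $v_0$ to goal $v_{20t}$. Layer $j$ has an internal vertex $u_j$ and contains

- a bundle of $100t$ parallel *scouts* from $v_{j-1}$ to $u_j$;
- $N$ parallel *lanes* from $u_j$ to $v_j$;
- a bundle of $100t$ parallel *bypasses* from $v_{j-1}$ to $v_j$.

Let $\Lambda$ be the set of lanes. Then $n=20t(N+200t)$, so $t=\Theta(\log n)$, and $|\Lambda|\ge n/2$ for large $t$.

Number the edges of each of the $40t$ bundles from $1$ to $100t$. A *corridor* is a choice of one edge from every bundle such that the chosen numbers sum to at most $100t$. There are $\binom{100t}{40t}\le2^{100t}$ corridors. We assign each corridor one lane in every layer, as follows.

**Lemma 3.** *Let $\varepsilon=2^{-110}$. The lanes can be assigned so that, for every $Q\subseteq\Lambda$ with $|Q|\le\varepsilon|\Lambda|$, fewer than $|\Lambda|$ corridors have $t$ or more of their lanes in $Q$.*

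*Proof.* See Appendix F.

A *path of a corridor* uses that corridor's scout and lane in any $9t$ layers, and its bypass in the other $11t$ layers. The library consists of all paths of all corridors. Each has $29t$ edges, and $m\le2^{120t}=n^{O(1)}$.

**Analysis.** A corridor whose scouts and bypasses are all valid contains a valid path with high probability, since about $10t$ of its lanes are valid and only $9t$ are needed. By Lemma 2, a stable policy usually returns a path from a corridor with at most $15t$ valid scouts. Such a corridor needs exponentially unlikely luck in its lanes.

**Theorem 4.** *On corridor instances, $\mathrm{OPT}=O(\log n)$, while every stable policy evaluates at least $\varepsilon n/2$ edges with probability $1-o(1)$.*

*Proof.* See Appendix G.

We have not optimized the constants, and the result is purely asymptotic.

### 5.4 Instance 3: Necklaces

**Motivation.** The corridor library is a carefully chosen subset of the paths in its graph. We now show that a polynomial loss occurs when every path is allowed. The idea is to place small advantages in series so that they multiply.

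**Construction.** Let $k$ be a large integer, and give every edge prior $1/2$. A *thread* is a path of $2k$ edges. A *thicket* consists of $4^{k-1}$ parallel threads; a similar gadget appears in [10]. A *bead* consists of two parallel branches, each a scout followed by a thicket. A *necklace* consists of $k$ beads in series.

A thicket contains a valid thread with probability $p=1-(1-4^{-k})^{4^{k-1}}$. Put $y=1-(1-p)^2$. Place $M=\lceil5k(4/y)^k\rceil$ necklaces in parallel between start and goal. The graph is simple and series-parallel, and the library consists of all start–goal paths.

**Analysis.** Compared with a policy that waits for a necklace with all scouts valid, a stable policy loses a factor of at least $11/8$ per bead, up to an overall factor polynomial in $k$.

**Theorem 5.** *For large $k$, every stable policy on the necklace instance has expected cost at least $n^{1/12}\cdot\mathrm{OPT}$.*

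*Proof.* See Appendix H.

### 5.5 Summary of results

| Instances | Upper bound on the price | Worst-case lower bound |
|---|---|---|
| Overlap at most $\eta$ | $\eta$ | $\eta-\gamma$ for every $\gamma>0$ |
| $n$ edges, any library | $O(n/\log n)$ | $\Omega(n/\log n)$ |
| $n$ edges, all paths | $O(n/\log n)$ | $n^{1/12}$ |

Two variations in the framework of [6] fall outside our definitions. The first is *early stopping*: the planner evaluates only edges of the first live path, but stops as soon as any path happens to be verified. The second is the MaxProbReg constraint, which restricts each evaluation to a path of largest posterior probability. Neither removes the exponential separation.

**Proposition 1.** *(a) Theorem 3 also holds for lazy policies with early stopping. There are unit-cost instances with $\mathrm{OPT}=O(\log n)$ on which every such policy has expected cost $n^{\Omega(1)}$.*

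*(b) There are unit-cost instances with priors $1/2$, path lengths differing by at most one, and $\mathrm{OPT}=O(\log n)$, on which every MaxProbReg policy has expected cost $\Omega(n/\log n)$.*

*Proof.* See Appendix I.

## 6 Conclusion

We asked how much a planner loses by ranking its paths before it evaluates any edge. The worst-case loss is exactly $\eta$ in terms of overlap and $\Theta(n/\log n)$ in terms of graph size. Better rankings and better selectors cannot avoid it. A planner that is near-optimal on all instances must sometimes change its answer in response to an obstacle that does not touch that answer.

We have not determined the exact exponent for libraries containing all paths, or for lazy planners with early stopping. The worst-case price as a function of $m$ alone also remains open.

## References

[1] S. R. Allen, L. Hellerstein, D. Kletenik and T. Ünlüyurt. Evaluation of monotone DNF formulas. *Algorithmica*, 2017.

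[2] C. Baldassi, A. Ingrosso, C. Lucibello, L. Saglietti and R. Zecchina. Subdominant dense clusters allow for simple learning and high computational performance in neural networks with discrete synapses. *Physical Review Letters*, 2015.

[3] R. Bohlin and L. E. Kavraki. Path planning using lazy PRM. In *ICRA*, 2000.

[4] E. Boros and T. Ünlüyurt. Sequential testing of series-parallel systems of small depth. In *Computing Tools for Modeling, Optimization and Simulation*, 2000.

[5] R. Butterworth. Some reliability fault-testing models. *Operations Research*, 1972.

[6] S. Choudhury, S. Javdani, S. Srinivasa and S. Scherer. Near-optimal edge evaluation in explicit generalized binomial graphs. In *NIPS*, 2017. arXiv:1706.09351.

[7] C. M. Dellin and S. S. Srinivasa. A unifying formalism for shortest path problems with expensive edge evaluations via lazy best-first search over paths with edge selectors. In *ICAPS*, 2016.

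[8] A. Dor. The greedy search algorithm on binary vectors. *Journal of Algorithms*, 1998.

[9] R. Greiner, R. Hayward, M. Jankowska and M. Molloy. Finding optimal satisficing strategies for and-or trees. *Artificial Intelligence*, 2006.

[10] N. Haghtalab, S. Mackenzie, A. D. Procaccia, O. Salzman and S. S. Srinivasa. The provable virtue of laziness in motion planning. In *ICAPS*, 2018.

[11] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 1960.

[12] L. Hellerstein, D. Kletenik, N. Liu and R. T. Witter. Adaptivity gaps for the stochastic Boolean function evaluation problem. In *WAOA*, 2022.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[14] H. Kaplan, E. Kushilevitz and Y. Mansour. Learning with attribute costs. In *STOC*, 2005.

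[15] R. Kleinberg, B. Waggoner and E. G. Weyl. Descending price optimally coordinates search. In *EC*, 2016.

[16] T. Ünlüyurt. Sequential testing problem: A follow-up review. arXiv:2511.15742, 2025.

[17] R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 1992.

# Appendices

## A Proof of Lemma 1

(a) Take an optimal order of $S$ and delete the edges outside $S'$. This removes terms from the sum in (1), and removes factors smaller than $1$ from the remaining denominators. Neither change increases the sum.

(b) With the outcomes outside $S$ fixed, the policy evaluates edges of $S$ in one fixed sequence $e_1,e_2,\dots$ for as long as they turn out valid. If this sequence omits an edge of $S$, the probability in question is $0$. Otherwise it is $P(S)$, and the expected cost spent on $S$ is at least

$$\sum_ic(e_i)\prod_{j<i}\theta_{e_j}\ \ge\ C(S)=\rho(S)P(S).\qquad\blacksquare$$

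## B Proof of Theorem 1

Let $\pi$ be RatioOrder. Suppose step 2 selects $\xi$, whose unevaluated part is $S$. Given the history, $\pi$ returns $\xi$ with probability $P(S)$. By Lemma 1(a), the expected cost of this execution of step 3 is $C(S)=\rho(S)P(S)\le\rho(\xi)P(S)$. Summing over histories and paths gives

$$c(\pi)\le\sum_\xi\rho(\xi)\Pr(\xi_\pi=\xi)=\mathbb E[\rho(\xi_\pi)]\le\mathbb E[\rho(\xi_{\pi^*})].$$

The last inequality holds because $\xi_\pi$ minimizes $\rho$ among valid paths.

By Lemma 1(b), $\rho(\xi)\Pr(\xi_{\pi^*}=\xi)$ is at most the expected cost that $\pi^*$ spends on edges of $\xi$. Summing over $\xi$ counts each evaluation at most $\eta$ times. Hence $\mathbb E[\rho(\xi_{\pi^*})]\le\eta\cdot\mathrm{OPT}$. ∎

## C Proof of Theorem 2

Let $K>0$ be the random cost incurred by $\pi^*$.

**Unit costs.** Let $d(e)$ be the least depth at which $e$ is evaluated in the tree $\pi^*$, where the root has depth $0$. Set $d(e)=\infty$ if $e$ never occurs. Order the paths by $\max_{e\in\xi}d(e)$. On the first live path, evaluate edges by increasing $d(e)$.

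This lazy policy evaluates only edges with $d(e)<K$. In a feasible world, every path it considers is ranked no later than $\xi_{\pi^*}$, all of whose edges have $d(e)<K$. In an infeasible world, every path has a blocked edge with $d(e)<K$, so it is abandoned before any edge with $d(e)\ge K$ is reached.

There are at most $\min\{2^K,n\}$ edges with $d(e)<K$. For $n\ge4$ this is at most $Kn/\log_2n$. The inequality is immediate for $K\ge\log_2n$. It holds at $K=1$, so it follows on $[1,\log_2n]$ by convexity of $2^K$. Taking expectations proves the claim.

**General costs: the order.** Let $n\ge2$ and $k=\lceil\frac12\log_2n\rceil$. Throughout, $B$ ranges over $\{2^j:j\in\mathbb Z\}$. Call $e$ *$B$-expensive* if $c(e)>B/k$, and let $D_B(\xi)$ be the set of $B$-expensive edges of $\xi$. Define

$$\sigma(\xi)=\min\left\{\frac{nB}{k}+\frac{B}{P(D_B(\xi))}\ :\ B\ge\sum_{e\in\xi}c(e)\right\}.$$

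Let $B_\xi$ attain the minimum, and write $D(\xi)=D_{B_\xi}(\xi)$. Order the paths by increasing $\sigma$.

Let $\pi$ be the lazy policy that, on the first live path $\xi$, evaluates the edges outside $D(\xi)$ in a first phase and those in $D(\xi)$ in a second phase. Our ordered policy runs $\pi^*$ and stops if it reports failure. Otherwise it simulates $\pi$ from the start, reusing known outcomes, and returns $\xi_\pi$. Its expected cost is at most $\mathrm{OPT}$ plus the contribution of feasible worlds to $c(\pi)$.

**The cost of $\pi$ in feasible worlds.** A first-phase evaluation on $\xi$ costs at most $B_\xi/k\le\sigma(\xi)/n\le\sigma(\xi_\pi)/n$. There are at most $n$ evaluations, so all first phases together cost at most $\sigma(\xi_\pi)$.

If the second phase on $\xi$ begins, it costs at most $B_\xi$, and it ends by returning $\xi$ with conditional probability at least $P(D(\xi))$. Its expected cost over all worlds is therefore at most $\sigma(\xi)\Pr(\xi_\pi=\xi)$. Since $\sigma(\xi_\pi)\le\sigma(\xi_{\pi^*})$, our ordered policy has expected cost at most

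$$\mathrm{OPT}+2\,\mathbb E[\sigma(\xi_{\pi^*})]. \tag{2}$$

**Comparison with OPT.** Let $\hat B$ be the power of two with $K\le\hat B<2K$. In a feasible world $\hat B$ is admissible in the definition of $\sigma(\xi_{\pi^*})$. Writing $\hat D=D_{\hat B}(\xi_{\pi^*})$, we get

$$\sigma(\xi_{\pi^*})\le\frac{2nK}{k}+2K+Z,$$

where $Z=\hat B/P(\hat D)$ if the world is feasible and $\hat D\ne\emptyset$, and $Z=0$ otherwise.

Fix $B$ and condition on all edges that are not $B$-expensive. Then $\pi^*$ becomes a binary decision tree on the $B$-expensive edges. If this tree evaluates nothing, then $Z\mathbf 1\{\hat B=B\}=0$.

Otherwise $K>B/k$ at every leaf. Leaves with $\hat B=B$ have depth less than $k$, so there are at most $2^k$ of them. Such a leaf, if it returns a path, has conditional probability at most $P(\hat D)$. It therefore contributes at most $B$ to the conditional expectation of $Z$. Removing the conditioning,

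$$\mathbb E\big[Z\mathbf 1\{\hat B=B\}\big]\le2^kB\,\Pr(K>B/k).$$

The powers of two below $kK$ sum to at most $2kK$. Summing over $B$ gives $\mathbb E[Z]\le k2^{k+1}\mathrm{OPT}$. By (2), the price of ordering is at most $5+4n/k+k2^{k+2}=O(n/\log n)$. ∎

## D Proof of Lemma 2

Harris's inequality [11] states that $\mathbb E[fg]\ge\mathbb E[f]\,\mathbb E[g]$ whenever $f$ and $g$ are decreasing functions of finitely many independent bits.

Condition on $\xi$ being valid. The remaining edges are independent. Stability says that $\mathbf 1\{\xi_\pi=\xi\}$ is a decreasing function of them. Apply Harris's inequality and multiply by $P(\xi)$ to obtain

$$\mathbb E\big[f_\xi\,\mathbf 1\{\xi_\pi=\xi\}\big]\ge\Pr(\xi_\pi=\xi)\;\mathbb E[f_\xi\mid\xi\text{ is valid}].$$

Now sum over $\xi$, using $\sum_\xi\Pr(\xi_\pi=\xi)=\Pr(F)$. ∎

## E Proof of Theorem 3

We use the following observation here and in Appendix H. Suppose a graph consists of $M$ parallel copies of one subgraph. Suppose an attempt on one copy has expected cost at most $w$ and verifies a path with probability $s$. Try the copies in turn, and evaluate all edges if every attempt fails. This shows that

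$$\mathrm{OPT}\le w/s+n(1-s)^M,\qquad\Pr(F)\ge1-(1-s)^M. \tag{3}$$

**An efficient policy.** An attempt on a fan evaluates its $\eta$ scouts. If all are valid, it checks the stem. If the stem is valid, it checks the chain of every branch. Checking a chain up to its first blocked edge costs at most $1/(1-\theta)$ in expectation. Thus (3) holds with

$$w=\eta+\frac{\delta^\eta(1+\delta\eta)}{1-\theta},\qquad s=\delta^{\eta+1}\big(1-(1-\delta)^\eta\big).$$

**Stable policies.** Call a path *lonely* if its scout is the only valid scout of its fan. Among worlds where the path is valid, the indicator of this event is decreasing and has mean $(1-\delta)^{\eta-1}$. By Lemma 2, a stable policy $\pi$ returns a lonely path with probability at least $\Pr(F)(1-\delta)^{\eta-1}$.

Condition on all scouts. The lonely paths are then fixed and pairwise edge-disjoint. The set of $2L$ chain edges of each has cost per success $(\delta^{-2}-1)/(1-\theta)$. Apply Lemma 1(b) to these sets, sum, and remove the conditioning:

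$$c(\pi)\ge\Pr(F)\,(1-\delta)^{\eta-1}\,\frac{\delta^{-2}-1}{1-\theta}.$$

Divide by the bound in (3). Let $M\to\infty$, noting that $n$ is linear in $M$. Then let $L\to\infty$, so that $\theta\to1$. The resulting lower bound on $c(\pi)/\mathrm{OPT}$ tends to

$$\frac{(1-\delta)^{\eta-1}(1-\delta^2)}{1+\delta\eta}\cdot\frac{1-(1-\delta)^\eta}{\delta}.$$

This tends to $\eta$ as $\delta\to0$. ∎

## F Proof of Lemma 3

For each corridor and each layer, choose a lane uniformly and independently. Fix $Q$ with $|Q|\le\varepsilon|\Lambda|$. Let $q_j$ be the fraction of the lanes of layer $j$ that belong to $Q$, so that $\sum_jq_j\le20\varepsilon t$. By a union bound over sets of $t$ layers, a given corridor has at least $t$ lanes in $Q$ with probability at most

$$\frac{(\sum_jq_j)^t}{t!}\le(60\varepsilon)^t\le2^{-104t},$$

where we used $t!\ge(t/3)^t$. Different corridors choose independently. So the probability that at least $|\Lambda|$ corridors each have at least $t$ lanes in $Q$ is at most $(2^{100t}\cdot2^{-104t})^{|\Lambda|}\le16^{-|\Lambda|}$. There are at most $2^{|\Lambda|}$ sets $Q$, so some assignment works for all of them. ∎

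## G Proof of Theorem 4

We use Hoeffding's inequality [13]: the number of heads in $r$ fair tosses is at least $r/2+a$ with probability at most $\exp(-2a^2/r)$, and likewise for the lower tail.

**Step 1: an efficient policy.** Visit the $40t$ bundles in turn. In each, evaluate edges in numerical order until one is valid. Give up if $100t$ evaluations in total do not suffice. This happens only if $100t$ fair tosses give fewer than $40t$ heads, which has probability at most $\exp(-2t)$.

Otherwise the valid edges found form a corridor. Evaluate its $20t$ lanes. With probability at least $1-\exp(-t/10)$, at least $9t$ are valid, and a library path is verified. If either stage fails, evaluate every edge. Since $n=O(t\exp(t/60))$,

$$\mathrm{OPT}\le120t+2n\exp(-t/10)=O(\log n),\qquad\Pr(F)\ge1-2\exp(-t/10).$$

**Step 2: a stable policy returns a path of a poor corridor.** Call a corridor *poor* if at most $15t$ of its $20t$ scouts are valid. For each library path $\xi$, fix one corridor $g(\xi)$ of which it is a path. Let $f_\xi$ be the indicator that $g(\xi)$ is poor. This function is decreasing.

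Given that $\xi$ is valid, the $9t$ scouts on $\xi$ are valid, and the other $11t$ scouts of $g(\xi)$ are independent fair bits. More than $6t$ of these are valid with probability at most $\exp(-t/22)$. By Lemma 2, every stable policy $\pi$ satisfies

$$\Pr\big(F\text{ and }g(\xi_\pi)\text{ is poor}\big)\ge\Pr(F)\big(1-\exp(-t/22)\big)=1-o(1). \tag{4}$$

**Step 3: no policy finds such a path quickly.** Condition on all scouts and bypasses. This fixes the set of poor corridors. Say that a corridor is *opened* at the moment when $t$ of its lanes have been evaluated. Say that it is *opened early* if this happens within the first $\varepsilon|\Lambda|$ evaluations. By Lemma 3, fewer than $|\Lambda|$ corridors are opened early in any run.

Fix a poor corridor $g$, and condition on a history ending at the moment $g$ is opened. For $g$ to have a valid path, its scout and lane must both be valid in at least $9t$ layers. Exactly $t$ of its lanes have been evaluated. So at least $8t$ of its unevaluated lanes that follow a valid scout of $g$ must be valid. There are at most $15t$ such lanes, and they are independent fair bits given the history. The conditional probability is therefore at most $\exp(-t/30)$.

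Summing over poor corridors, the probability that some poor corridor is opened early and has a valid path is at most

$$\exp(-t/30)\sum_g\Pr(g\text{ is opened early})\le|\Lambda|\exp(-t/30)=o(1). \tag{5}$$

This bound is uniform over the scouts and bypasses, so it also holds unconditionally.

Finally, suppose that the event in (4) occurs and that $\pi$ stops within $\varepsilon|\Lambda|$ evaluations. It has evaluated all $9t$ lanes of $\xi_\pi$. Hence $g(\xi_\pi)$ is poor, was opened early, and has a valid path. By (4) and (5), $\pi$ makes more than $\varepsilon|\Lambda|\ge\varepsilon n/2$ evaluations with probability $1-o(1)$. ∎

## H Proof of Theorem 5

We have $1-\exp(-1/4)\le p\le1/4$. Hence $p>0.22$, $y\ge1-\exp(-1/2)>16/41$, and $y/p=2-p\ge7/4$. Put $s=(y/4)^k$. A necklace has $2k$ scouts and $k^24^k$ thread edges, so

$$n\le2k^24^k\cdot6k/s\le12k^3\,41^k.$$

**An efficient policy.** An attempt on a necklace evaluates its scouts and, if all are valid, all its other edges. Its expected cost is $2k+k^2\le3k^2$, and it succeeds with probability $s$. Since $(1-s)^M\le\exp(-5k)$ and $\exp(5)>41$, equation (3) gives $\Pr(F)=1-o(1)$ and, for large $k$,

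$$\mathrm{OPT}\le4k^2/s. \tag{6}$$

**A bound for every policy.** Condition on all scouts. A bead can be crossed with probability $y$, $p$ or $0$, according as two, one or none of its scouts are valid. For a necklace $g$, let $Y_g$ be the product of these $k$ factors. The returned path cannot lie in a necklace with $Y_g=0$, so fix one with $Y_g>0$.

Say that a thread is *touched* when one of its edges is first evaluated. For the analysis, reveal the whole thread at that moment. The policy's choices are determined by the revealed information, and untouched threads remain independent of it. Let $T_g$ count the touched threads of $g$. Each is valid with conditional probability $4^{-k}$. So the policy touches a valid thread of $g$ with probability at most $4^{-k}\,\mathbb E[T_g]$.

At the first moment this happens, every thread in the other $k-1$ beads is either invalid or untouched. Given the revealed information, those beads can be crossed independently, each with probability at most its factor in $Y_g$. The omitted factor is at least $p$, so $g$ contains a valid path with conditional probability at most $Y_g/p$. Returning a path in $g$ requires touching a valid thread of $g$. Therefore

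$$\Pr(\xi_\pi\text{ lies in }g)\le4^{-k}\,\mathbb E[T_g]\;Y_g/p.$$

The policy makes at least $\sum_gT_g$ evaluations. Let $g(\xi)$ be the necklace containing $\xi$. Rearranging, summing over $g$ and removing the conditioning gives

$$c(\pi)\ge p\,4^k\;\mathbb E\big[1/Y_{g(\xi_\pi)}\big]. \tag{7}$$

**Stable policies.** The function $f_\xi=1/Y_{g(\xi)}$ is decreasing on the worlds in which $\xi$ is valid. Given that $\xi$ is valid, the other scout in each of its beads is an independent fair bit. Hence

$$\mathbb E[f_\xi\mid\xi\text{ is valid}]=\left(\frac1{2y}+\frac1{2p}\right)^k\ge\left(\frac{11}{8y}\right)^k.$$

Lemma 2 and (7) give $c(\pi)\ge(11/8)^k/(5s)$ for large $k$. By (6), $c(\pi)/\mathrm{OPT}\ge(11/8)^k/(20k^2)$. Since $(11/8)^{12}>45$ and $n\le12k^3\,41^k$, this exceeds $n^{1/12}$ for large $k$. ∎

## I Proof of Proposition 1

(a) Suppose every library path has an edge that lies on no other library path. That edge can be evaluated only while its path is the first live one, and a valid path that is first stays first. So only the first valid path can ever be verified, and early stopping changes nothing. Fan instances have this property.

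Now take a corridor instance with $n$ edges and $m$ paths, and put $n'=n+m=n^{O(1)}$. Extend each path to a new goal vertex by its own new unit-cost edge, of prior $1-1/n'$. The new instance has $n'$ edges and has the property above.

Run the old optimal policy and, if it returns a path, evaluate that path's new edge. If this edge is blocked, evaluate everything. The expected cost rises by at most $2$, and the probability of feasibility remains $1-o(1)$. Steps 2 and 3 of Appendix G apply as before, with Step 3 also conditioning on the new edges. Every lazy policy, with or without early stopping, therefore has expected cost $\Omega(n)=(n')^{\Omega(1)}$.

(b) To the graph and library of a corridor instance, add $N$ start–goal paths. Give each its own $29t-1$ new edges, with unit cost and prior $1/2$. The number of edges at most triples, so Step 1 of Appendix G still gives $\mathrm{OPT}=O(\log n)$.

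A live new path has posterior probability at least $2^{1-29t}$. Each old path has probability $2^{-29t}$ until an old edge is evaluated. So a MaxProbReg policy evaluates only new edges while any new path is live. With probability at least $1-N2^{1-29t}=1-o(1)$, no new path is valid. In that case the policy must rule out each of them, which takes at least $N=\Omega(n/\log n)$ evaluations. ∎
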